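# Offline Reinforcement Learning with Linear Features: Minimax Error under Every Convex Assumption and the Onset of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation from offline transitions when the action-value function is linear in $d$ known features and the discount rate is $\gamma$. Chen, Scherrer and Bartlett showed that feature coverage does not make this problem tractable and that low distribution shift does. Both assumptions are convex constraints on the joint law of a state-action pair and its successor. We determine the minimax error under *every* convex constraint. When features, parameter and rewards are bounded by one, the error lies between $\omega/5$ and $7\omega$ for an explicit modulus $\omega$, at every sample size, dimension and discount rate. Ignorance of the dynamics therefore costs only a universal constant. The upper bound is attained in one pass by running temporal-difference learning backward with nonlinear weights.

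We then let the learner choose the data distribution. For both evaluation and policy optimization, the worst-case sample complexity is polynomial in $d$ if and only if $d\gamma^2$ is bounded. Along dimensions that are powers of four, the cost of evaluation to a small error $\varepsilon$ jumps from $\Theta(d/\varepsilon^2)$ to $\Theta(d^2/\varepsilon^2)$ at $d\gamma^2=1$, and it is $\Theta(d^3/\varepsilon^2)$ at $d\gamma^2=4$.

## 1 Introduction

An offline learner has to assess a policy from transitions that were recorded in advance. When the Markov decision process (MDP) is large, it is common to assume that the action-value function is linear in $d$ known features. This assumption, called realizability, places no restriction on the dynamics. Whether it suffices depends on what else is known about the data.

Chen, Scherrer and Bartlett [8] examined two kinds of additional knowledge. A well-conditioned feature covariance matrix is not enough: when $d\gamma^2>1$, it admits instances that need $\exp(\Omega(d\gamma^2))$ samples. Low distribution shift is enough, and under it they obtained the sample bound $\tilde O(\|\theta^\pi\|^4/\varepsilon^4+d/\varepsilon^2)$, where $\theta^\pi$ is the unknown parameter.

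Their results raise two questions. First, given an assumption on the data, what is the best accuracy it permits? Second, their hard instance becomes easy once a few omitted states are added to the data. Does $d\gamma^2$ still govern the problem when the data are collected in the best possible way?

**Lower Bound.** We model an assumption as a set $\mathcal P$ of laws for a state-action pair and its successor. Let $D(u)$ be the smallest root-mean-square change of the observed mean rewards that moves $\theta^\pi$ by $u$, over all laws in $\mathcal P$. Let $\phi_0$ be the feature vector of the state being evaluated. With $N$ samples, every estimator has error of order at least
$$\omega(N)=\sup_{u\ne0}\frac{|\phi_0^\top u|}{\sqrt{\|u\|^2+N\,D(u)^2}} .$$
This is a two-point bound, and it holds even if the learner is told the dynamics.

**Upper Bound.** Our main theorem shows that this bound is attained, up to a universal constant, whenever $\mathcal P$ is convex and $\|\theta^\pi\|\le1$. There is no minimum sample size. There is also no factor for the dimension, the horizon, the number of states or the size of $\mathcal P$. When the parameter is uniformly identifiable, we obtain the exact asymptotic constant. A union of $K$ convex sets costs a factor $\log K$ in the sample size, and this cost is unavoidable.

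**Optimal Data.** We apply the same algorithm to a learner who chooses the data distribution but knows nothing about the dynamics. It suffices to choose a distribution that is well conditioned for polynomials of degree about $d\gamma^2$ in the features. For $d\gamma^2\ge1$ and $\gamma\le1/2$, the sample complexity then lies between $e^{\Omega(d\gamma^2)}/\varepsilon^2$ and $(1/\gamma)^{O(d\gamma^2)}/\varepsilon^2$. We locate the boundary of polynomial sample complexity exactly, and we find the exact degree of the polynomial on three intervals of $d\gamma^2$.

We do not close the factor $\log(1/\gamma)$ between the two exponents. We show that doing so amounts to solving a known problem on the rank of perturbed identity matrices.

**Paper Organization.** Sections 2 and 3 cover earlier work and notation. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats optimal data, and Section 7 lists what remains open.

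## 2 Related Work

The hard instance of [8] builds on Wang, Foster and Kakade [26] and on Amortila, Jiang and Xie [3]. Foster et al. [13] proved that realizability is insufficient even under concentrability. Xie and Jiang [28] gave a polynomial sample bound under a stronger condition on the transition probabilities. Each of these papers treats a particular assumption.

The closest upper bounds concern least-squares temporal-difference learning (LSTD). Perdomo et al. [22] characterized when linear estimators identify the value, and they left the optimal rates open. Amortila et al. [2] bounded the error of LSTD by an instance-dependent coverage coefficient. Their bounds carry either a factor $d$ or a burn-in period that depends on $d$ and on the LSTD matrix. Both analyses require that matrix to be invertible. Our guarantee is a worst case over a class of instances. It does not require invertibility, and it is optimal among all estimators at every sample size.

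Zanette [29] proved an exponential lower bound for every choice of data when $\gamma$ is close to one, and Johnson et al. [15] extended it to several batches. Our instance in Section 6 uses Zanette's idea of hiding the reward where the data are scarce. It also uses nearly orthogonal features, as in [11, 18]. Lifting to polynomials and applying a Chebyshev polynomial is Barvinok's method for approximating convex bodies [4]. It is related to Alon's rank bound [1].

Moduli of continuity are known to govern the estimation of linear functionals in convex statistical models [10, 16]. That theory does not apply directly here, because a mixture of two realizable MDPs need not be realizable. The instrumental-variable view of policy evaluation is due to Bradtke and Barto [6], and optimal instruments for a single law are due to Chamberlain [7]. Estimators that reweight rewards to balance features appear in [19, 25]. Our recursion for the weights extends the online debiasing of Deshpande et al. [9], and its analysis is a potential argument in the manner of Blackwell [5]. The new step is to choose a minimax instrument for the current imbalance at every sample.

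## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The letter $C$ denotes a universal constant whose value may change.

**Infinite-Horizon Reinforcement Learning.** An MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ has rewards in $[-1,1]$. Its values $V^\pi$ and $Q^\pi$ are bounded in absolute value by $H=1/(1-\gamma)$. The sets $\mathcal S$ and $\mathcal A$ are finite, and no bound depends on their sizes. We abbreviate a state-action pair by $x$.

**Linear Function Approximation.** The learner knows a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, a policy $\pi$ and a state $s_0$. Put
$$f_u(x)=\phi(x)^\top u,\qquad \tilde\phi(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\phi(s,a),\qquad \phi_0=\tilde\phi(s_0).$$

**Assumption 1.** There is $\theta^\pi\in\mathbb R^d$ with $Q^\pi=f_{\theta^\pi}$.

**Assumption 2.** $\|\phi(x)\|\le1$ for all $x$.

The target is $V^\pi(s_0)=\phi_0^\top\theta^\pi$, and we exclude the trivial case $\phi_0=0$. In [8], Assumption 1 is stated for all policies. We need it only for the evaluated policy. The two forms agree when there is one action.

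**Offline Reinforcement Learning.** The data are $N$ independent triples $(x_t,r_t,\bar s_t)$ with $x_t\sim\mu$, $r_t\sim R(\cdot\mid x_t)$ and $\bar s_t\sim P(\cdot\mid x_t)$. Define
$$z=\phi(x)-\gamma\tilde\phi(\bar s),\qquad \xi=r-z^\top\theta^\pi .$$
Assumption 2 and the Bellman equation give
$$\|z\|\le2,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi^2\mid x]\le\sigma^2. \tag{1}$$
Since $\xi$ is $r+\gamma V^\pi(\bar s)$ minus its conditional mean, one may always take $\sigma=\min\{H,1+\|\theta^\pi\|\}$.

**Minimax Error.** The *transition law* of an instance is $\rho(x,\bar s)=\mu(x)P(\bar s\mid x)$. Fix a nonempty set $\mathcal P$ of transition laws and a number $B\ge1$. Consider all instances that satisfy Assumptions 1 and 2 with $\rho\in\mathcal P$ and $\|\theta^\pi\|\le B$. Over these instances:

- $R_N$ is the minimax root-mean-square error.
- $R_{N,\delta}$ is the minimax error that can be guaranteed with probability $1-\delta$.
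- $R_N^\sigma$ is $R_N$ restricted to the instances that satisfy (1) with a given $\sigma$.

Let $g_u(x)=\mathbb E[z^\top u\mid x]$. This is the mean reward that would make $f_u$ the action-value function. Put
$$D_\rho(u)^2=\mathbb E_\mu\, g_u(x)^2,\qquad D(u)=\inf_{\rho\in\mathcal P}D_\rho(u),$$
and, for real $n>0$,
$$\omega(n)=\sup_{u\ne0}\frac{|\phi_0^\top u|}{\sqrt{\|u\|^2+nD(u)^2}},\qquad \mathcal C=\sup_{\phi_0^\top u\neq0}\frac{(\phi_0^\top u)^2}{D(u)^2},\qquad \kappa=\inf_{u\ne0}\frac{D(u)^2}{\|u\|^2}.$$
The definition and the bound $D(u)\le2\|u\|$ give
$$\frac{\|\phi_0\|}{\sqrt{1+4n}}\le\omega(n)\le\sqrt{\frac{\mathcal C}{n}},\qquad \omega(n)\le\sqrt{\frac{n'}{n}}\;\omega(n')\quad\text{for }n\le n'. \tag{2}$$

## 4 Lower Bound

The lower bound holds for every set $\mathcal P$, convex or not.

**Theorem 1.** For all $N\ge1$, $\delta\le1/8$ and $\sigma\in(0,1]$,
$$R_N\ge\frac{\omega(N)}5,\qquad R_{N,\delta}\ge\frac14\,\omega\!\left(\frac N{\log(1/\delta)}\right),\qquad \liminf_{N\to\infty}N(R_N^\sigma)^2\ge\sigma^2\mathcal C .$$

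**Remark 1.** In this notation, the construction in [8] exhibits a law $\rho$ and a vector $u$ for which $D_\rho(u)/|\phi_0^\top u|$ is exponentially small in $d\gamma^2$. Theorem 2 will show that, under a convex assumption, such pairs $(\rho,u)$ are the only source of hardness.

**Lemma 1.** Fix $\mu$, $P$ and a vector $v$ with $|g_v|\le1/2$. Consider two instances whose rewards lie in $\{-1,1\}$ and are independent of $\bar s$ given $x$, with means $g_v(x)$ and $-g_v(x)$ respectively. They satisfy Assumption 1 with $\theta^\pi=\pm v$. The Kullback–Leibler divergence between their data laws is at most
$$\mathsf K=\tfrac83ND_\rho(v)^2 .$$
Every estimator has mean squared error at least $(\phi_0^\top v)^2(1-\sqrt{\mathsf K/2})$ on one of the instances. It also errs by at least $|\phi_0^\top v|$ with probability at least $e^{-\mathsf K}/4$ on one of them.

*Proof.* The functions $\pm f_v$ solve the two Bellman equations. The instances differ only in their rewards. For $|m|\le1/2$, the divergence between random signs with means $m$ and $-m$ is
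$$m\log\frac{1+m}{1-m}\le\frac{2m^2}{1-m^2}\le\frac83m^2 .$$
This gives the bound $\mathsf K$.

Let $p_\pm$ be the two data laws and $a=\phi_0^\top v$. By the Pinsker and Bretagnolle–Huber inequalities [24, Chapter 2], the total mass of $\min\{p_+,p_-\}$ is at least $\max\{1-\sqrt{\mathsf K/2},\,e^{-\mathsf K}/2\}$. Every number $\hat V$ satisfies $(\hat V-a)^2+(\hat V+a)^2\ge2a^2$, and it lies at distance at least $|a|$ from $a$ or from $-a$. Integrating these two facts against $\min\{p_+,p_-\}$ proves the claims. ∎

*Proof of Theorem 1.* Take $\rho\in\mathcal P$ and $u$ with $\|u\|^2+nD_\rho(u)^2=1$. Lemma 1 applies to $v=u/4$, with $\mathsf K\le N/(6n)$.

For $n=N$, the root-mean-square error is at least $\frac14(1-\sqrt{1/12})^{1/2}|\phi_0^\top u|\ge|\phi_0^\top u|/5$. For $n=N/\log(1/\delta)$, the error is at least $|\phi_0^\top u|/4$ with probability at least $\delta^{1/6}/4>\delta$. Taking the supremum over $\rho$ and $u$ proves the first two bounds.

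For the third, let $\|u\|=1$ and $A=N^{-1/4}$, with $N$ large. For $|\alpha|\le A$, use rewards $\pm\sqrt{\sigma^2-A^2}$ with mean $\alpha g_u(x)$, independent of $\bar s$ given $x$. Then $\theta^\pi=\alpha u$ and (1) holds. The Fisher information about $\alpha$ in one sample is at most $D_\rho(u)^2/(\sigma^2-5A^2)$. The cosine-squared prior on $[-A,A]$ has Fisher information less than $10/A^2$.

The van Trees inequality [14] says that the Bayes mean squared error for $\alpha$ is at least the reciprocal of the total information. Hence
$$(R_N^\sigma)^2\ge\frac{(\phi_0^\top u)^2}{ND_\rho(u)^2/(\sigma^2-5A^2)+10\sqrt N}.$$
Multiply by $N$, let $N\to\infty$, and take the supremum over $\rho$ and $u$. ∎

## 5 Upper Bound

**Assumption 3 (Convexity).** The set $\mathcal P$ is closed under mixtures.

Let $\Lambda=\mathbb E\,\phi(x)\phi(x)^\top$ and $\bar\Lambda=\mathbb E\,\tilde\phi(\bar s)\tilde\phi(\bar s)^\top$. Both matrices are linear in $\rho$, so the two assumptions of [8] are convex. These are feature coverage, $\Lambda\succeq\lambda I$, and low distribution shift,
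$$\bar\Lambda\preceq C_1\Lambda,\qquad \phi_0\phi_0^\top\preceq C_0\Lambda,\qquad C_1<1/\gamma^2. \tag{3}$$
When $\mu$ is known, every convex set of kernels $P$ gives a convex $\mathcal P$. Examples are a known set of possible successors, a total-variation or Wasserstein ball around a simulator, bounded transition densities, and Bellman completeness. Any combination of convex assumptions is convex.

**Remark 2.** Convexity cannot be dropped. For every $K\ge256$ and all large $N$, there is a set of $K$ transition laws, with $d=B=1$, such that $\omega(N)\le2/(\gamma\sqrt{\log K})$ and $R_{N,1/8}\ge1/4$.

*Proof of Remark 2.* There is one action. The states are the points of $\{-1,1\}^K$, which have feature $0$, and two absorbing states $y=\pm1$, which have feature $y$. Let $s_0$ be the state $y=1$, and let $\mu$ be uniform on the cube. Under the $k$th kernel, $x$ moves to an absorbing state $y$ with mean $\zeta x_k$, where $\zeta^2=(\log K)/(4N)$. Then $D(u)=\gamma\zeta|u|$, which gives the bound on $\omega(N)$.

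Use the instances of Lemma 1 with $\theta=\pm1/4$. Take independent uniform $x,y,r$ as a reference law. Relative to it, one sample has likelihood ratio $(1+\zeta x_ky)(1-\theta\gamma\zeta x_kr)$. The product of two such ratios has mean at most $1+\zeta^4$ for different indices, and at most $(1+\zeta^2)^2$ for equal indices.

For either sign of $\theta$, the uniform mixture of the $K$ data laws therefore has $\chi^2$-divergence at most $e^{N\zeta^4}-1+K^{-1/2}$ from the reference law. This is at most $1/8$ for large $N$. The two mixtures are then within total variation $\sqrt{1/8}$ of each other. So every estimator errs by at least $1/4$, with probability more than $1/8$, on some instance. ∎

Our algorithm takes a family of *instruments*, one function $w_u(x)$ for each $u\in\mathbb R^d$. It builds weights $c_t$ with $\sum_tc_tz_t\approx\phi_0$ and returns the weighted sum of rewards.

> **Algorithm 1: Backward Temporal-Difference Evaluation**
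>
> Input: instruments $(w_u)$, a step size $\eta\in(0,1/4)$, and an integer $1\le N_0\le N$.
>
> 1. Set $e_0=0$.
> 2. For $t=1,\dots,N$, set
> $$u_t=e_{t-1}+\mathbf 1\{t\le N_0\}\,\frac{\phi_0}{N_0},\qquad c_t=\eta\,w_{u_t}(x_t),\qquad e_t=u_t-c_tz_t .$$
> 3. Return $\hat V=\sum_tc_tr_t$ and $J=\|e_N\|^2+\sum_tc_t^2$.

With $w_u=f_u$, this is the transpose of averaged TD(0) applied to the samples in reverse order. In TD(0), the vector that must shrink is the parameter error, which the learner cannot see. After transposition that vector is $u_t$, which the learner knows. The instrument can therefore depend on it nonlinearly.

**Theorem 2.** Under Assumption 3, for all $N\ge1$ and $\delta\le1/8$,
$$R_N\le7B\,\omega(N),\qquad R_{N,\delta}\le CB\,\omega\!\left(\frac N{\log(1/\delta)}\right).$$
If $\kappa>0$ and $\sigma\in(0,1]$, then $\lim_{N\to\infty}N(R_N^\sigma)^2=\sigma^2\mathcal C$.

More generally, let $\mathcal P_1,\dots,\mathcal P_K$ be convex sets with moduli $\omega_1,\dots,\omega_K$. There is one estimator that, whenever $\rho\in\mathcal P_k$, has error at most $CB\,\omega_k(N/\log(K/\delta))$ with probability at least $1-\delta$.

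**Remark 3 (The cost of unknown dynamics).** The modulus of $\mathcal P$ is the supremum of the moduli of its members. For $B=1$, Theorems 1 and 2 therefore give
$$R_N(\mathcal P)\le35\sup_{\rho\in\mathcal P}R_N(\{\rho\}).$$
For larger $B$, the finite-sample bounds differ by a further factor $B$. When $\kappa>0$, Lemma 3(b) below shows that the dependence on $B$ decays exponentially in $\kappa N$.

**Remark 4 (Computation).** Algorithm 1 makes one pass and stores one vector. It never computes $\omega$. Suppose that $\mu$ is fixed and the kernels range over a closed convex set. Then the possible functions $g_u$ form a convex set, and $w_u$ can be taken to be its element of least $L^2(\mu)$ norm. Indeed, this element satisfies $\mathbb E[w_ug_u]\ge\mathbb E\,w_u^2=D(u)^2$ for every kernel in the set. Each step is thus a convex least-squares problem.

**Remark 5 (Low distribution shift).** Under (3), let $\beta=\gamma\sqrt{C_1}$ and $w_u=(1-\beta)f_u$. The Cauchy–Schwarz inequality gives
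$$\mathbb E[2w_uz^\top u-w_u^2]\ge(1-\beta)^2u^\top\Lambda u\ge(1-\beta)^2(\phi_0^\top u)^2/C_0 .$$
Lemma 3(b), with $\eta=1/5$ and $N_0=N$, bounds the error by $\frac{\sigma+\|\theta^\pi\|}{1-\beta}\sqrt{5C_0/N}$. This improves the $\varepsilon^{-4}$ of [8] to $\varepsilon^{-2}$ and removes $d$.

**Remark 6 (Concentrability).** Let $d^\pi$ be the normalized discounted occupancy measure from $s_0$. Telescoping gives $\phi_0^\top u=H\,\mathbb E_{d^\pi}g_u$. So if $d^\pi\le C_2\mu$ throughout $\mathcal P$, then $\mathcal C\le C_2H^2$. Every *convex* assumption that implies concentrability therefore yields error at most $7BH\sqrt{C_2/N}$. The assumption of [28] is of this kind when $\mu$ is known. Concentrability itself is not convex, which is what leaves room for the lower bound of [13].

### 5.1 Proof of Theorem 2

For given instruments and the true transition law $\rho$, define
$$G(u)=\mathbb E_\rho\big[2w_u(x)\,z^\top u-w_u(x)^2\big].$$

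We use Fan's minimax theorem [12] in the following form. Let $W$ be compact and convex, and let $Y$ be convex. If $F(w,y)$ is continuous and concave in $w$ and convex in $y$, then $\max_w\inf_yF=\inf_y\max_wF$.

**Lemma 2.** Under Assumption 3, there are instruments such that $G(u)\ge D(u)^2$ for every $u$ and every $\rho\in\mathcal P$.

*Proof.* Fix $u$. Let $W$ be the set of functions on $\mathcal S\times\mathcal A$ bounded in absolute value by $2\|u\|$, and put
$$F(w,\rho)=\mathbb E_\rho[2w(x)z^\top u-w(x)^2]=D_\rho(u)^2-\mathbb E_\mu(w-g_u)^2 .$$
The first expression is concave in $w$ and linear in $\rho$. The second shows that $\max_wF(w,\rho)=D_\rho(u)^2$, because $g_u\in W$. Hence $\max_w\inf_\rho F=D(u)^2$. Let $w_u$ be a maximizer. ∎

**Lemma 3.** Suppose that (1) holds, and let $E$ be the root-mean-square error of Algorithm 1.

(a) Suppose that $(\phi_0^\top u)^2\le\omega^2(\|u\|^2+NG(u))$ for all $u$. With $\eta=1/5$ and $N_0=N$,
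$$\mathbb EJ\le8\omega^2,\qquad E\le\omega\sqrt{8(\sigma^2+\|\theta^\pi\|^2)} .$$

(b) Suppose that $(\phi_0^\top u)^2\le\mathcal C\,G(u)$ and $G(u)\ge\kappa\|u\|^2$ for all $u$, where $\kappa\ge0$. Then
$$E\le\sqrt{\frac{\mathcal C}{N_0}}\left(\frac{\sigma}{\sqrt{1-4\eta}}+\frac{\|\theta^\pi\|}{\sqrt\eta}\,e^{-\eta\kappa(N-N_0)/2}\right).$$

*Proof.* Since $e_N=\phi_0-\sum_tc_tz_t$, we have
$$\hat V-V^\pi(s_0)=\sum_tc_t\xi_t-e_N^\top\theta^\pi . \tag{4}$$
The weight $c_t$ depends only on $x_t$ and on earlier samples. The terms $c_t\xi_t$ are therefore martingale differences, and
$$E\le\sigma\Big(\mathbb E\sum_tc_t^2\Big)^{1/2}+\|\theta^\pi\|\big(\mathbb E\|e_N\|^2\big)^{1/2}. \tag{5}$$

Expand $\|u_t-c_tz_t\|^2$ and use $\|z_t\|\le2$. With $w=w_{u_t}(x_t)$, this gives
$$\|e_t\|^2+\frac{1-4\eta}{\eta}c_t^2\le\|u_t\|^2-\eta\,(2wz_t^\top u_t-w^2).$$
The vector $u_t$ is determined by the first $t-1$ samples. Writing $\mathbb E_t$ for the expectation given those samples, we obtain
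$$\mathbb E_t\Big[\|e_t\|^2+\frac{1-4\eta}{\eta}c_t^2\Big]\le\|u_t\|^2-\eta G(u_t). \tag{6}$$
For $t\le N_0$, expanding the square of $e_{t-1}=u_t-\phi_0/N_0$ also gives
$$\|u_t\|^2\le\|e_{t-1}\|^2+\frac2{N_0}\phi_0^\top u_t . \tag{7}$$

(a) Let $b=1+\eta/N$. By the hypothesis and the arithmetic–geometric mean inequality,
$$\frac2N\phi_0^\top u_t\le\frac{b\,\omega^2}{\eta N}+\frac{\eta}{bN}\big(\|u_t\|^2+NG(u_t)\big).$$
Substitute this into (7), use $1-\eta/(bN)=1/b$, and multiply by $b$. The result is
$$\|u_t\|^2-\eta G(u_t)\le b\|e_{t-1}\|^2+\frac{b^2\omega^2}{\eta N}.$$
For $\eta=1/5$, the coefficient of $c_t^2$ in (6) equals one. Thus $J_t=\|e_t\|^2+\sum_{i\le t}c_i^2$ satisfies
$$\mathbb EJ_t\le b\,\mathbb EJ_{t-1}+5b^2\omega^2/N .$$
It follows that $\mathbb EJ\le5b^{N+1}\omega^2\le5e^{2/5}\omega^2\le8\omega^2$. Applying the Cauchy–Schwarz inequality to (5) gives the bound on $E$.

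(b) Now
$$\frac2{N_0}\phi_0^\top u_t\le\frac{\mathcal C}{\eta N_0^2}+\eta G(u_t).$$
For $t\le N_0$, the right side of (6) is therefore at most $\|e_{t-1}\|^2+\mathcal C/(\eta N_0^2)$. For $t>N_0$, it is at most $(1-\eta\kappa)\|e_{t-1}\|^2$. Summing and iterating these inequalities gives
$$\mathbb E\sum_tc_t^2\le\frac{\mathcal C}{(1-4\eta)N_0},\qquad \mathbb E\|e_N\|^2\le\frac{\mathcal C}{\eta N_0}\,e^{-\eta\kappa(N-N_0)} .$$
Substitute these bounds into (5). ∎

*Proof of Theorem 2.* Use the instruments of Lemma 2. They satisfy the hypothesis of Lemma 3(a) with $\omega=\omega(N)$. We may take $\sigma\le1+B\le2B$, so the error is at most $\sqrt{40}\,B\omega(N)\le7B\omega(N)$.

The same instruments satisfy the hypotheses of Lemma 3(b). If $\kappa>0$, take $\eta=N^{-1/4}$ and $N-N_0=\lceil N^{3/4}\rceil$. This gives $\limsup N(R_N^\sigma)^2\le\sigma^2\mathcal C$, which matches Theorem 1.

It remains to prove the statement for $K$ sets, since $K=1$ gives the bound on $R_{N,\delta}$. Let $M=4\lceil8\log(2K/\delta)\rceil$. If $N<M$, return $0$. The error is at most $B\|\phi_0\|$, which suffices by (2).

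Otherwise form $M$ disjoint blocks of $n=\lfloor N/M\rfloor$ samples, and proceed as follows.

1. For each $k$, run Algorithm 1 on every block, with the instruments of $\mathcal P_k$, $\eta=1/5$ and $N_0=n$.
2. For each $k$, keep the $3M/4$ runs with the smallest values of $J$.
3. Select the index whose largest kept value of $J$ is smallest, and return the median of its kept estimates.

Suppose that $\rho\in\mathcal P_{k^*}$, and put $\omega=\omega_{k^*}(n)$. By Lemma 3(a) and Markov's inequality, a run with index $k^*$ has $J>64\omega^2$ with probability at most $1/8$.

Call a run with any index *misleading* if $J\le64\omega^2$ and $|\sum_tc_t\xi_t|>8\sqrt8\,\sigma\omega$. When $J\le64\omega^2$, the weights agree with the truncated weights
$$c_t'=c_t\,\mathbf 1\Big\{\sum_{i\le t}c_i^2\le64\omega^2\Big\}.$$
These also depend only on $x_t$ and earlier samples, so $\mathbb E(\sum_tc_t'\xi_t)^2\le64\sigma^2\omega^2$. By Chebyshev's inequality, a run is misleading with probability at most $1/8$.

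By Hoeffding's inequality, both of the following hold except with probability $(K+1)e^{-M/32}\le\delta$:

- At least $3M/4$ runs with index $k^*$ have $J\le64\omega^2$.
- Every index has fewer than $M/4$ misleading runs.

All kept runs of the selected index then have $J\le64\omega^2$, and fewer than a third of them are misleading. By (4), their median has error at most $8\omega(\sqrt8\,\sigma+B)\le54B\omega$. Finally, (2) gives $\omega\le C\omega_{k^*}(N/\log(K/\delta))$. ∎

## 6 Optimal Data and the Curse of Dimensionality

We now make no assumption on the dynamics or on $\|\theta^\pi\|$. The learner chooses $\mu$ after seeing the feature map.

Let $N_{\rm ev}(d,\gamma,\varepsilon)$ be the least $N$ with the following property. For every feature map into $\mathbb R^d$ there is a distribution $\mu$ such that, for every $\pi$ and $s_0$, some estimator has root-mean-square error at most $\varepsilon$ on all MDPs that satisfy Assumption 1.

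Define $N_{\rm opt}(d,\gamma,\varepsilon)$ in the same way for policy optimization. There, only the optimal function $Q^*$ is assumed linear, and the learner must return a policy $\hat\pi$ with $\mathbb E[V^*(s_0)-V^{\hat\pi}(s_0)]\le\varepsilon$.

Let $\mathsf I(d,\beta)$ be the largest size of a real square matrix that has rank at most $d$, unit diagonal, and off-diagonal entries in $[-\beta,\beta]$. Let $T_k$ be the Chebyshev polynomial of degree $k$. Call a number $U$ *admissible* if it has one of the two forms
$$U=H^2\left[\binom{d+k}{k}^{-1/2}-\frac1{T_k(1/\gamma)}\right]^{-2}\qquad\text{or}\qquad U=\frac{2\,\mathsf I(d,\beta)}{(\beta-\gamma)^2}. \tag{8}$$
In the first form, $k\ge1$ must make the bracket positive. In the second, $\gamma<\beta<1$. In both cases $U\ge d$.

**Theorem 3.** For $d\ge2$, $\varepsilon\le1/8$ and every admissible $U$,
$$\frac{\mathsf I(d,\gamma)}{16\,\varepsilon^2}\le N_{\rm ev}\le CU\left(\frac{H^2}{\varepsilon^2}+(1+d\gamma^2)\log d\right),\qquad \frac{\mathsf I(d,\gamma)}{64\,\varepsilon^2}\le N_{\rm opt}\le\frac{C\,dU^2H^4}{\varepsilon^2}.$$
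The lower bounds hold even if the action-value function of every policy is linear.

**Corollary 1.** Write $\tau=d\gamma^2$, let $\varepsilon\le1/8$, and let $N^*$ be either $N_{\rm ev}$ or $N_{\rm opt}$.

(i) If $d\ge8$, $\gamma\le1/2$ and $\tau\ge1$, then
$$\frac1{128}\max\Big\{e^{\tau/2},\,(d/4)^{\sqrt\tau/2}\Big\}\le\varepsilon^2N^*\le(1/\gamma)^{C\tau}.$$

(ii) Fix $\varepsilon$ and any sequence of discount rates $\gamma_d$. Then $N^*(d,\gamma_d,\varepsilon)$ is bounded by a polynomial in $d$ if and only if $d\gamma_d^2$ is bounded.

(iii) Fix $\tau$, let $d\to\infty$ through powers of four, and let $\varepsilon\le(\log d)^{-1/2}$. Then
$$N_{\rm ev}=\begin{cases}\Theta(d/\varepsilon^2)&\text{if }0<\tau<1,\\ \Theta(d^2/\varepsilon^2)&\text{if }1\le\tau<\sqrt8,\\ \Theta(d^3/\varepsilon^2)&\text{if }4\le\tau<96^{1/3}.\end{cases}$$

**Remark 7.** The threshold $d\gamma^2=1$ of [8] survives optimal data collection, where it marks a jump from linear to quadratic cost. Their lower bound $e^{\Theta(\tau)}$ remains polynomial up to $\tau\approx\log d$. Part (ii) shows that the curse begins earlier, as soon as $\tau$ is unbounded.

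**Remark 8 (Longer rollouts).** Small discount rates arise whenever multi-step returns are used. Suppose that each sample is an $h$-step rollout of $\pi$ from $x\sim\mu$. The bounds on $N_{\rm ev}$ in Theorem 3 then hold with $\gamma$ replaced by $\gamma^h$ and $H$ unchanged, as we verify in the proof. For any fixed $\gamma$, polynomial sample complexity is therefore possible if and only if
$$h\ge\frac{\log d}{2\log(1/\gamma)}-O(1).$$

**Remark 9 (The remaining gap).** For $\gamma<1/2$, take $\beta=2\gamma$ in (8). Theorem 3 then places $\varepsilon^2N_{\rm ev}$ between $\mathsf I(d,\gamma)/16$ and $\operatorname{poly}(d,1/\gamma)\,\mathsf I(d,2\gamma)$. Determining the order of the exponent in (i) is thus the problem of whether the factor $\log(1/\gamma)$ in Alon's rank bound [1] is needed. To our knowledge, that problem is open in the regime where $d\to\infty$ with $\gamma$ small and fixed.

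### 6.1 Proof of Theorem 3

Use the instruments
$$w_u=\operatorname{sign}(f_u)\,\big(|f_u|-\gamma\|f_u\|_\infty\big)_+,$$
and write $S_\mu(u)^2=\mathbb E_\mu w_u^2$. Since $|\tilde\phi(\bar s)^\top u|\le\|f_u\|_\infty$, we have $w_u(x)z^\top u\ge w_u(x)^2$ for every $x$ and $\bar s$. Hence
$$G(u)\ge S_\mu(u)^2\qquad\text{for every kernel and every policy.} \tag{9}$$

We also use the Kiefer–Wolfowitz theorem [17]. It states that for an $m$-dimensional space of functions on a finite set, there is a distribution $\mu$ with $\|F\|_\infty^2\le m\,\mathbb E_\mu F^2$ for every $F$ in the space.

**Lemma 4.** For every feature map and every admissible $U$, there is a distribution $\mu_1$ such that $\|f_u\|_\infty^2\le U\,S_{\mu_1}(u)^2$ for all $u$.

*Proof.* By homogeneity, it suffices to treat $f=f_u$ with $\|f\|_\infty=1$.

For the first form in (8), let $\mu_1$ be the Kiefer–Wolfowitz distribution for the polynomials of degree at most $k$ in $\phi(x)$. This space has dimension at most $m=\binom{d+k}k$. Put $a=1/T_k(1/\gamma)$ and $p(y)=aT_k(y/\gamma)$. The function $|p|$ is even, at most $a$ on $[0,\gamma]$, and convex on $[\gamma,1]$, with $p(1)=1$. Therefore
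$$|p(y)|\le a+H(|y|-\gamma)_+\qquad\text{for }|y|\le1 .$$
Since $\|p(f)\|_\infty=1$, we get
$$m^{-1/2}\le\big(\mathbb E_{\mu_1}p(f)^2\big)^{1/2}\le a+H\,S_{\mu_1}(u),$$
which is the claim.

For the second form, consider the game in which one player picks $x$, the other picks $f$, and the payoff is $(|f(x)|-\gamma)_+^2$. By the minimax theorem, it suffices to obtain expected payoff $1/U$ against each finitely supported distribution $\nu$ on the functions $f$.

Choose points $x_f$ with $|f(x_f)|=1$. Join distinct $f,f'$ in the support of $\nu$ by an edge if $|f(x_{f'})|>\beta$ or $|f'(x_f)|>\beta$. On an independent set, the matrix with entries $f(x_{f'})/f'(x_{f'})$ has rank at most $d$, unit diagonal, and other entries in $[-\beta,\beta]$. So the independence number is at most $\mathsf I(d,\beta)$.

By the Motzkin–Straus theorem [21], two independent draws from $\nu$ are equal or adjacent with probability at least the reciprocal of the independence number. By symmetry, $|f(x_{f'})|>\beta$ with probability at least $1/(2\mathsf I(d,\beta))$. Playing $x_{f'}$ with $f'\sim\nu$ thus earns at least $1/U$. ∎

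*Upper bound for evaluation.* Let $\mu_0$ be the Kiefer–Wolfowitz distribution for the functions $f_u$. Restrict to the span of the features, and choose coordinates in which $\mathbb E_{\mu_0}f_u^2=\|u\|^2/d$. Then $\|f_u\|_\infty\le\|u\|$, so Assumption 2 holds. Also $\|\theta^\pi\|\le\sqrt d\,H$, because $|Q^\pi|\le H$. The triangle inequality gives
$$\|u\|/\sqrt d\le S_{\mu_0}(u)+\gamma\|f_u\|_\infty .$$

Sample from $\mu=(\mu_0+\mu_1)/2$. Both $S_{\mu_0}$ and $S_{\mu_1}$ are at most $\sqrt2\,S_\mu$, so
$$|\phi_0^\top u|\le\|f_u\|_\infty\le\sqrt{2U}\,S_\mu(u),\qquad \|u\|\le\sqrt{2d}\,(1+\gamma\sqrt U)\,S_\mu(u).$$
By (9) and $U\ge d$, Lemma 3(b) applies with $\mathcal C=2U$, $1/\kappa=4(1+d\gamma^2)U$ and $\sigma=H$. Take
$$\eta=\tfrac15,\qquad N_0=\lceil40UH^2/\varepsilon^2\rceil,\qquad N-N_0=\lceil5\kappa^{-1}\log d\rceil .$$
The error is then at most $2H\sqrt{10U/N_0}\le\varepsilon$.

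*Lower bound for evaluation.* Let $n=\mathsf I(d,\gamma)$. Write an extremal matrix as $(u_i^\top v_j)_{i,j\le n}$, where $u_i,v_j\in\mathbb R^d$ and $\|v_j\|\le1$. The MDP has one action. Its states are $(\pm,j)$, with features $\pm v_j$, and an absorbing state with feature $0$.

Given $\mu$, choose $i$ such that the two states $(\pm,i)$ have total mass at most $1/n$. Put $f=f_{u_i}$ and $s_0=(+,i)$. Send the states $(\pm,i)$ to the absorbing state. Send each state $x$ with index $j\ne i$ to $(+,i)$ with probability $(1+f(x)/\gamma)/2$, and otherwise to $(-,i)$. This is a valid probability because $|f(x)|\le\gamma$.

Now $g_{u_i}=\pm1$ at $(\pm,i)$, and $g_{u_i}=0$ elsewhere. Apply Lemma 1 with $v=2\varepsilon u_i$. If $N\le n/(16\varepsilon^2)$, then $\mathsf K\le2/3$. The mean squared error is then at least $4\varepsilon^2(1-\sqrt{1/3})>\varepsilon^2$.

*Rollouts.* For the upper bound in Remark 8, use the return $\sum_{l<h}\gamma^lr_l$ and $z=\phi(x)-\gamma^h\tilde\phi(s_h)$. Then (1) holds with $\sigma=H$, and the argument above applies with threshold $\gamma^h$.

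For the lower bound, take $n=\mathsf I(d,\gamma^h)$. Use states $(\pm,j,l)$ with features $\pm\gamma^lv_j$ for $0\le l<h$, together with the absorbing state. Choose an index $i$ whose states have total mass at most $1/n$, and let $s_0=(+,i,0)$. States with index $i$ lower $l$ by one and are absorbed after level $0$. Each state $x$ with another index moves to $(\pm,i,h-1)$ with probability $(1\pm f(x)/\gamma^h)/2$.

Only the states $(\pm,i,0)$ have $g_{u_i}\ne0$. A rollout sees a reward there at most once, and only if it starts with index $i$. The divergence bound is therefore unchanged.

*Upper bound for optimization.* Sample from $\mu_1$, and write $Q^*=f_{\theta^*}$. For $\|f_\theta\|_\infty\le H$, define
$$\Delta_\theta=f_\theta(x)-r-\gamma\max_af_\theta(\bar s,a),\qquad L(\theta)=\sup_{\|f_u\|_\infty=1}\big|\mathbb E[w_u(x)\Delta_\theta]\big| .$$
Let $\hat\theta$ minimize the empirical version $\hat L$ of $L$.

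We have $\mathbb E[\Delta_{\theta^*}\mid x]=0$, so $L(\theta^*)=0$. Suppose that $b=\|f_\theta-Q^*\|_\infty>0$, and take $u=(\theta-\theta^*)/b$. The maxima in $\Delta_\theta$ and $\Delta_{\theta^*}$ differ by at most $b$. Hence $w_u(\Delta_\theta-\Delta_{\theta^*})\ge b\,w_u^2$, and Lemma 4 gives $L(\theta)\ge b/U$.

The functions $w_u\Delta_\theta$ are bounded by $2H$. In the supremum norm, they are $2H$-Lipschitz in $f_u$ and $2$-Lipschitz in $f_\theta$. Their covering number at scale $sH$ is therefore at most $(C/s)^{2d}$ for $s\le1$. Symmetrization and Dudley's entropy bound give $\mathbb E\sup_\theta|\hat L(\theta)-L(\theta)|\le CH\sqrt{d/N}$. Thus
$$\mathbb E\|f_{\hat\theta}-Q^*\|_\infty\le CUH\sqrt{d/N}.$$
The policy that is greedy for $f_{\hat\theta}$ loses at most $2H\|f_{\hat\theta}-Q^*\|_\infty$ [23]. This proves the bound.

*Lower bound for optimization.* Add a new initial state to the one-step instance. Give it an action for each pair $(\pm,j)$, with the same feature and transition as the state $(\pm,j)$. At the old states all actions behave identically, so all policies have the same action-value function. Choose $i$ so that the state-action pairs with index $i$ have total mass at most $1/n$.

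Apply Lemma 1 with $v=4\varepsilon u_i$. The optimal value at the initial state is $4\varepsilon$ in both instances, and the two losses of any policy sum to $8\varepsilon$. If $N\le n/(64\varepsilon^2)$, then $\mathsf K\le2/3$. Integrating against $\min\{p_+,p_-\}$ shows that the expected loss on one instance is at least $4\varepsilon(1-\sqrt{1/3})>\varepsilon$. ∎

### 6.2 Proof of Corollary 1

*Lower bounds on $\mathsf I$.* Any $n$ unit vectors in $\mathbb R^d$ with pairwise inner products in $[-\gamma,\gamma]$ show that $\mathsf I(d,\gamma)\ge n$. An orthonormal basis gives $\mathsf I\ge d$. We use three further classical families.

First, two uniform vectors in $\{\pm d^{-1/2}\}^d$ violate the constraint with probability at most $2e^{-\tau/2}$. Greedy selection gives $\mathsf I\ge e^{\tau/2}/2$.

Second, for $d\ge8$ choose a prime $p\in(d/4,d/2]$ and a nontrivial additive character $\psi$ of $\mathbb F_p$. Weil's theorem [27] states that $|\sum_y\psi(F(y))|\le(j-1)\sqrt p$ for every polynomial $F$ of degree $1\le j<p$. Let $k=1+\lfloor\sqrt\tau/2\rfloor$, so that $k<p$ and $(k-1)/\sqrt p\le\gamma$. Take the vectors
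$$p^{-1/2}\big(\psi(F(y))\big)_{y\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p},$$
where $F$ has degree at most $k$ and zero constant term. For every $\gamma$, they give
$$\mathsf I(d,\gamma)\ge p^k\ge(d/4)^{\sqrt\tau/2}. \tag{10}$$

Third, let $d\ge16$ be a power of four. The Kerdock code has length $d$, $d^2$ words and distance $(d-\sqrt d)/2$. The next Delsarte–Goethals code has $d^3/2$ words and distance $d/2-\sqrt d$. Both are closed under complement [20, Chapter 15]. Keep one word from each complementary pair and view it as a vector in $\{\pm d^{-1/2}\}^d$. This gives
$$\mathsf I\ge d^2/2\quad\text{for }\tau\ge1,\qquad \mathsf I\ge d^3/4\quad\text{for }\tau\ge4. \tag{11}$$

*Part (i).* The lower bound follows from the first two families. For the upper bound, take $k=\lceil16\tau\rceil\ge16$ and $m=\binom{d+k}k$. Then
$$m\gamma^{2k}\le\Big(\frac{e\tau}k+e\gamma^2\Big)^k\le0.85^k\le\frac14 .$$
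Since $T_k(1/\gamma)\ge\gamma^{-k}$, the bracket in (8) is at least $m^{-1/2}/2$. Hence $U\le16m\le4\gamma^{-34\tau}$. The remaining factors in Theorem 3 are at most $(1/\gamma)^{C\tau}$, because $d=\tau/\gamma^2$.

*Parts (ii) and (iii).* For fixed $k$ and $\tau$, as $d\to\infty$,
$$T_k(1/\gamma)^2\Big/\binom{d+k}k\longrightarrow\frac{4^{k-1}k!}{\tau^k}.$$
So $U=O(d^k)$ whenever $\tau<\tau_k:=(4^{k-1}k!)^{1/k}$. The first form in (8) increases with $\gamma$, so the same bound covers all smaller values of $\tau$.

Since $\tau_k\to\infty$, bounded $\tau$ gives polynomial sample complexity. If $\tau$ is unbounded, (10) excludes every polynomial. This proves (ii).

Finally, $\tau_1=1$, $\tau_2=\sqrt8$ and $\tau_3=96^{1/3}$. Together with $\mathsf I\ge d$, (11) and Theorem 3, these values prove (iii). ∎

## 7 Conclusion

Under any convex assumption on the transitions, and with a parameter of bounded norm, linear off-policy evaluation is as hard as its hardest instance with known dynamics. One backward pass over the data attains the optimal error up to a constant. When the learner may choose the data, evaluation and optimization have polynomial sample complexity exactly when $d\gamma^2$ is bounded.

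Two gaps remain. One is the finite-sample dependence on a large parameter norm. The other is the factor $\log(1/\gamma)$ in the exponent for optimal data.
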